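# How Many Halfspaces Does It Take to Learn a DNF from Sparse Examples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoshal and Saket (STOC 2021) proved that, for every constant $\ell$, a $2$-term DNF and a noisy AND are NP-hard to learn weakly using any function of $\ell$ halfspaces. Their hard examples have bounded Hamming weight, but the bound grows with $\ell$. We ask whether it has to grow, and determine the tradeoff. Let $\Phi$ be the standard Gaussian CDF. There are absolute constants $c,C>0$ such that the following hold for all constants $s\ge C$ and $\ell\ge2$, on examples of weight at most $s$ labeled by a $2$-term DNF.

- *Algorithm.* A function of $\ell$ halfspaces with accuracy $\Phi(c\sqrt\ell/s)$ can be found in polynomial time.
- *Hardness.* It is NP-hard to find one with accuracy above $\Phi(C\sqrt\ell/s)$.

Error $\varepsilon$ therefore takes $\Theta(s^2\log(1/\varepsilon))$ halfspaces. For a noisy AND, and for a $3$-term DNF, one fixed weight defeats every constant number of halfspaces. More generally, a fixed Boolean combination of ANDs is learnable at every bounded weight by constantly many halfspaces exactly when it is a quadratic threshold function, unless NP = RP.

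## 1 Introduction

A $2$-term DNF is a union of two halfspaces, yet halfspaces are poor hypotheses for learning it in the PAC model [Val84]. Pitt and Valiant [PV88] proved that proper learning is NP-hard. Khot and Saket [KS08] ruled out weak learning by DNFs with constantly many terms. Ghoshal and Saket [GS21] extended this to any Boolean function of $\ell=O(1)$ halfspaces. Their instances are also nearly consistent with a single AND, so the same reduction strengthens the hardness result of Feldman et al. [FGRW12] for noisy ANDs. They point out that one quadratic threshold does learn a $2$-term DNF.

The examples in [GS21] are sparse: their Hamming weight is bounded independently of the dimension $n$. The bound given by their parameters is, however, doubly exponential in a power of $\ell$. This suggests a question.

$$\text{How many halfspaces are needed when every example has weight at most } s? \tag{1}$$

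Random group testing identifies such an example with $O(s\log n)$ halfspaces, after which any hypothesis can be evaluated. The issue is whether a number independent of $n$ suffices. We show that it does, and find that number up to a constant factor.

Distributions on $\{0,1\}^n\times\{0,1\}$ are given as explicit weighted lists. A distribution is *$s$-sparse* if all its points have weight at most $s$. The *accuracy* of $f$ is $\Pr[f(x)=a]$ for a random point-label pair $(x,a)$.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Given $\ell\ge2$ and an $s$-sparse distribution consistent with a $2$-term DNF, a randomized algorithm outputs a function of $\ell$ halfspaces with expected accuracy at least $\Phi(c\sqrt\ell/s)$. It runs in time polynomial in $\ell$ and the input size.*

**Theorem 1.2.** *For every $\zeta\in(0,1/3]$ there is $C$ such that, for all constants $s\ge C$ and $\ell\ge 1$, the following cases are NP-hard to distinguish for an $s$-sparse distribution.*

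- YES Case: *Some $2$-term DNF has accuracy $1$, and its first term has accuracy at least $1-\zeta$.*
- NO Case: *Every function of $\ell$ halfspaces has accuracy at most $\Phi(C\sqrt\ell/s)$.*

Thus accuracy $\frac12+\nu$ takes $\Theta(1+\nu^2s^2)$ halfspaces, and accuracy $1-\varepsilon$ takes $\Theta(s^2\log(1/\varepsilon))$, for $\nu,\varepsilon\le1/4$. In particular, for fixed $\zeta$, the least weight at which the theorem of [GS21] holds is $\Theta(\sqrt\ell/\nu)$ for $\ell\ge2$, unless NP = RP. The usual VC bound turns Theorem 1.1 into a PAC learner.

The two hardness results of [GS21] come from one instance, but they depend on the weight differently. For a noisy AND the weight need not grow at all, even if two further terms explain the noise.

**Theorem 1.3.** *For every $\zeta\in(0,1/3]$ there is $s$ such that, for all constants $\ell$ and $\nu>0$, the following cases are NP-hard to distinguish for an $s$-sparse distribution.*

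- YES Case: *Some $3$-term DNF has accuracy $1$, and its first term has accuracy at least $1-\zeta$.*
- NO Case: *Every function of $\ell$ halfspaces has accuracy at most $\frac12+\nu$.*

The change between two and three terms is part of a dichotomy. For $\Gamma:2^{[t]}\to\{0,1\}$, a *$\Gamma$-formula* is a function
$$x\mapsto\Gamma(\{r:\mathcal A_r(x)=0\}),$$
where $\mathcal A_1,\dots,\mathcal A_t$ are ANDs of literals. Call $\Gamma$ *quadratic* if every $\Gamma$-formula, in every dimension, is a quadratic threshold function.

**Theorem 1.4.** *Fix $\Gamma$.*

1. *If $\Gamma$ is quadratic, then for every constant $s$ there is a randomized polynomial time algorithm which, given an $s$-sparse distribution consistent with a $\Gamma$-formula, achieves expected error at most $\varepsilon$ with $O_{\Gamma,s}(\log(2/\varepsilon))$ halfspaces.*
2. *Otherwise there is $s$ such that, for all constants $\ell$ and $\nu>0$, it is NP-hard to distinguish $s$-sparse distributions consistent with a $\Gamma$-formula from those on which every function of $\ell$ halfspaces has accuracy at most $\frac12+\nu$.*

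### 1.1 Other Related Work

Sparse examples have been studied in connection with the sample complexity of efficient learning [DLS13] and the parameterized complexity of proper DNF learning [BGS23]. We know of no earlier work on question (1).

Our algorithms use the Gaussian rounding of Goemans and Williamson [GW95]. The opposition between quadratic representations and matching pairwise marginals is familiar from constraint satisfaction [AM09, AH13], and Theorem 1.4 is an analogue of it. Moment matching was applied to noisy ANDs in [FGRW12]. Raghavendra's theorem [Rag08] suggests that a semidefinite program should be optimal here. It does not give the value of the optimum, and it covers neither real-valued assignments nor perfect completeness.

Our reductions start from the $4$-to-$1$ games theorem of Fei, Minzer and Wang [FMW26]. We use the invariance principle of [Mos10, IM12] and decode influences as in [DMR09]. Grouping real values by quantiles is an idea from the hardness of ordering problems [GHMRC11].

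The quadratic dependence on $s$ has the same source as the Gap-Hamming lower bound [CR12]. Our Lemma 7.1 is a counterpart, for rectangle partitions and with the divergence reversed, of a theorem of Hadar, Liu, Polyanskiy and Shayevitz on estimating correlations [HLPS19].

### 1.2 Overview of the Reduction

Let $p(x)$ and $q(x)$ count the falsified literals in the two terms. On $1$-points, $pq=0$. On sparse $0$-points, $pq=\Omega((p^2+q^2)/s)$. A semidefinite program finds vectors obeying the same relations. They are orthogonal on $1$-points and have correlation $\Omega(1/s)$ on $0$-points. About $s^2$ random hyperplanes detect the difference.

The reduction leaves the learner nothing but this correlation. In [GS21] an example has many ones for each Label Cover vertex it involves. We make each coordinate a long code entry, so that the weight of an example is its number of queries. The queries are divided into *sides*, one for each term. The distributions for the two labels have identical pairwise marginals within each side. Across the sides they differ by $O(1/s)$. With three terms they need not differ at all.

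The soundness analysis has three steps.

1. We round the coefficients of the halfspaces to boundedly many values. Small-set expansion shows that this rarely changes an output. This step takes the place of the critical index argument in [GS21].
2. We replace the queries by Gaussians. If this is not possible, we decode a labeling.
3. We view the two sides as two players. A halfspace compares a number held by one with a number held by the other. The outcome is determined by a rectangle partition of constant entropy, and a partition of entropy $H$ gives divergence only $O(H/s^2)$ between the labels.

### 1.3 Organization

Section 2 collects the results we cite. Section 3 gives the reduction, and Sections 4 and 5 prove completeness and soundness. The two lemmas behind soundness are proved in Sections 6 and 7. Section 8 contains the algorithms. Appendix A proves a Gaussian inequality used in Section 7.

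## 2 Preliminaries

Logarithms are natural. Let $(\Omega,\mu)$ be a finite probability space with full support. For $F:\Omega^m\to\mathbb R$ with Efron–Stein decomposition $F=\sum_{J\subseteq[m]}F_J$, put
$$T_\rho F=\sum_J\rho^{|J|}F_J,\qquad \mathrm{Inf}_j^{\le D}(F)=\sum_{J\ni j,\ |J|\le D}\|F_J\|_2^2 .$$
For $\rho\in[0,1]$, $T_\rho$ is an averaging operator. The square root of $\mathrm{Inf}^{\le D}_j$ is a seminorm bounded by $\|\cdot\|_2$, and $\sum_j\mathrm{Inf}_j^{\le D}(F)\le D\|F\|_2^2$. Hypercontractivity gives the following.

**Theorem 2.1** (Small-set expansion [O'D14, Chapter 10])**.** *For every $(\Omega,\mu)$ and $\rho\in[0,1)$ there is $\kappa>0$ such that $\|T_\rho F\|_2^2\le(\mathbb EF)^{1+\kappa}$ for all $m$ and all $F:\Omega^m\to[0,1]$.*

**Theorem 2.2** (Invariance principle [Mos10, IM12])**.** *Let $X$ be a finitely supported random vector of mean zero, and let $G$ be a centered Gaussian vector with the same covariance. For all $D$, $\eta>0$ and Lipschitz $\Psi:\mathbb R^N\to\mathbb R$ there is $\tau>0$ such that the following holds for every $m$. Let $Q$ be an $\mathbb R^N$-valued polynomial of degree at most $D$ in $m$ vector variables, affine in each of them. Suppose that, on independent copies of $X$, each component of $Q$ has variance at most $1$ and all influences at most $\tau$. Then*
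$$|\mathbb E\Psi(Q(X_1,\dots,X_m))-\mathbb E\Psi(Q(G_1,\dots,G_m))|\le\eta .$$

Suppose a fair bit selects one of two distributions whose Kullback–Leibler divergence is at most $\Delta$. By the Pinsker and Bretagnolle–Huber inequalities, a guess of the bit from one sample errs with probability at least
$$\max\left\{\tfrac12-\sqrt{\Delta/8},\ \tfrac14e^{-\Delta}\right\}. \tag{2}$$

A *$K$-grid* for a real random variable is a partition of $\mathbb R$ into at most $2K$ intervals, each of which is a single point or has probability at most $1/K$. Cutting at the quantiles produces one. A *box* in $\mathbb R^\ell$ is a product of intervals.

### 2.1 Label Cover

An instance $\mathcal L$ consists of a distribution on the edges $e=(u,v)$ of a bipartite multigraph $(U,V)$, and projections $\pi_e:[M]\to[m]$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of $\mathcal L$ is the largest probability with which a labeling satisfies a random edge.

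**Theorem 2.3** ([FMW26])**.** *For every $\xi>0$ there are constants $M,m$ such that it is NP-hard to distinguish value $1$ from value at most $\xi$, on instances with $|\pi_e^{-1}(j)|\le4$ for all $e$ and $j$.*

Any absolute constant in place of $4$ would serve. Using the $2$-to-$1$ theorem with imperfect completeness [KMS18] instead would only lower the YES accuracies in our theorems by an arbitrarily small constant.

## 3 Hardness Reduction

Let $\Omega=\{0,1\}^4$, and write $\mathbf 0$ and $\mathbf 1$ for its two constant strings. Let $\mu$ be the law of four independent bits of mean $\beta$, where $\beta\in(0,1)$ is chosen below.

The set of *positions* is $\mathcal I=[t]\times[k]$, and $\{r\}\times[k]$ is *side* $r$. A *column* is an element of $\Omega^{\mathcal I}$. A distribution on columns is *admissible* if:

- every entry has law $\mu$, and
- for each position, some setting of the other entries occurs with positive probability together with each symbol of $\Omega$ at that position.

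The reduction takes two admissible distributions $\lambda_0,\lambda_1$ as parameters. For each edge $e$, fix a map $\iota_e:[M]\to[4]$ that is injective on every fiber of $\pi_e$. For $\omega\in\Omega^m$, let $z_e(\omega)\in\{0,1\}^M$ be the string whose bit $b$ is bit $\iota_e(b)$ of the symbol $\omega_{\pi_e(b)}$. If $\omega\sim\mu^m$, the bits of $z_e(\omega)$ are independent with mean $\beta$.

*Coordinate set.* There is one variable $x_{i,u,z}$ for each $i\in\mathcal I$, $u\in U$ and $z\in\{0,1\}^M$.

> **Distribution $\mathcal D$**
>
> 1. Choose the label $a\in\{0,1\}$ uniformly.
> 2. Let $v\in V$ be the endpoint of a random edge. For each $i\in\mathcal I$ independently, draw an edge $e_i=(u_i,v)$ conditioned on $v$.
> 3. Draw $m$ independent columns from $\lambda_a$. Let $\omega_i\in\Omega^m$ be row $i$ of the resulting table.
> 4. For each $i\in\mathcal I$ set $x_{i,u_i,z_{e_i}(\omega_i)}=1$. Set all other variables to $0$, and output $(x,a)$.

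Every point has weight exactly $tk$, and the support has polynomial size. The table has constant size. Its law can therefore be replaced by a rational one with the same support at arbitrarily small statistical distance, and we ignore this rounding.

### 3.1 Prescribing Pairwise Marginals

Identify a distribution on $\Omega$ with the vector in $\mathbb R^{15}$ of its masses on the nonzero symbols. The zero vector is then the point mass at $\mathbf0$. A *profile* is a tuple $P=(P_1,\dots,P_t)$ of such distributions. To *sample* $P$ is to draw all entries of a column independently, using $P_r$ on side $r$. Let $\mathrm{mom}(P)$ be the vector of all monomials of degree one or two in the variables $P_r(\alpha)$.

The *statistic* of a column is a vector with the same index set. At $P_r(\alpha)$ it is the fraction of side $r$ holding $\alpha$. At $P_r(\alpha)P_{r'}(\alpha')$ it is the fraction of ordered pairs of distinct positions, from sides $r$ and $r'$, holding $(\alpha,\alpha')$. The statistic of a distribution is the expected statistic of a column. Sampling $P$ gives statistic $\mathrm{mom}(P)$.

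Call a distribution *symmetric* if it is invariant under permutations within each side. The statistic of a symmetric distribution determines all its marginals on one or two entries.

A column has *pattern* $Y\subseteq[t]$ if each side in $Y$ contains a $\mathbf1$ and every other side is entirely $\mathbf0$. Let $\mathcal Y$ be a family of subsets with union $[t]$. It *covers* $J$ if $J\subseteq Y$ for some $Y\in\mathcal Y$. Let $\mathcal V_{\mathcal Y}$ be the coordinate subspace indexed by the monomials whose set of sides is covered, and put
$$\mathcal M_{\mathcal Y}=\mathrm{conv}\{\mathrm{mom}(P):\ \mathcal Y\text{ covers }\{r:P_r\ne0\}\}\subseteq\mathcal V_{\mathcal Y}.$$
Balls and interiors below are taken in $\mathcal V_{\mathcal Y}$.

**Lemma 3.1.** *There is $C_t$ such that the following holds for all $k\ge2$. If $\mathcal M_{\mathcal Y}$ contains the ball of radius $C_t/k$ around $\psi$, then $\psi$ is the statistic of a symmetric distribution whose support is exactly the set of columns with pattern in $\mathcal Y$. If $\psi$ prescribes the marginal $\mu$ on every side, this distribution is admissible.*

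*Proof.* Let $\mathcal K\subseteq\mathcal V_{\mathcal Y}$ be the convex hull of the statistics of these columns. Take a profile $P$ that vanishes outside some $Y\in\mathcal Y$. Sample it, and overwrite one entry in each side of $Y$ with $\mathbf 1$. The result has pattern $Y$, and each coordinate of the statistic has changed by at most $2/k$. So, for a suitable $C_t$, every point of $\mathcal M_{\mathcal Y}$ is within $C_t/(2k)$ of $\mathcal K$.

It follows that $\max_{\psi'\in\mathcal K}\langle w,\psi'-\psi\rangle\ge C_t/(2k)$ for every unit vector $w\in\mathcal V_{\mathcal Y}$. Hence $\psi$ is interior to the polytope $\mathcal K$, and is a convex combination of all its generators with positive weights. Symmetrize this combination.

For admissibility, take a position in side $r$ and a set $Y\in\mathcal Y$ containing $r$. Fill the other positions of the sides in $Y$ with $\mathbf 1$, and the remaining sides with $\mathbf 0$. Since $k\ge2$, every symbol at the chosen position gives pattern $Y$. ∎

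We obtain statistics from random sets $S\subseteq[t]$ of *active* sides. Suppose that $\zeta_r=\Pr[r\in S]>0$ for all $r$, and set $\beta=\min_r\zeta_r/5$. Then $\mu/\zeta_r\in\mathbb R^{15}$ is a distribution with full support. Fix a small ball around it consisting of such distributions.

Given $S$, choose $P_r$ uniformly from this ball, independently for each $r\in S$, and let $P_r=0$ for $r\notin S$. Let $\lambda(S)$ be the law of a sample from this random profile, and let $\psi(S)=\mathbb E\,\mathrm{mom}(P)$ be its statistic. Each entry has law $\mu$, and every column with at most one nonzero entry can occur. So $\lambda(S)$ is symmetric and admissible.

**Lemma 3.2.** *Suppose that $\mathcal Y$ always covers $S$, and that every covered set of size at most two lies in $S$ with positive probability. Then $\psi(S)$ is interior to $\mathcal M_{\mathcal Y}$.*

*Proof.* Otherwise a supporting hyperplane at $\psi(S)$ gives a nonzero polynomial of degree at most two, using only covered monomials, that is nonnegative on our random profile and has mean zero. For each possible value of $S$, this polynomial vanishes on an open subset of $\{P:P_r=0\text{ for }r\notin S\}$, and hence on that whole subspace. Every covered monomial survives restriction to one of these subspaces. So all coefficients are zero, a contradiction. ∎

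### 3.2 The Column Distributions

**Two terms.** Let $S$ equal $\{1\}$ or $\{2\}$ with probability $\zeta$ each, and be empty otherwise. Let $S'$ contain each of the two sides independently with probability $\zeta$. Use the same ball throughout, and take $\mathcal Y=\{\{1,2\}\}$.

By Lemma 3.2, $\mathcal M_{\mathcal Y}$ contains a ball around $\psi(S')$ whose radius $r_0$ depends only on $\zeta$. By convexity it contains the ball of radius $\delta r_0$ around
$$\psi=(1-\delta)\psi(S)+\delta\psi(S'),\qquad\text{where }\ \delta=\frac{C_2}{r_0k},\quad k=\lfloor s/2\rfloor . \tag{3}$$
We assume $s$ is large enough that $k\ge 2$ and $\delta\le1/2$. Let $\lambda_1=\lambda(S)$, and let $\lambda_0$ be the distribution that Lemma 3.1 gives for $\psi$.

**Three terms.** Define $S\subseteq[3]$ by
$$\Pr[S=Y]=\zeta^{|Y|}(1-\zeta)^{3-|Y|}+(-1)^{|Y|}\zeta^3 .$$
The events $r\in S$ are pairwise independent with probability $\zeta$, and $S$ never equals $[3]$. Let $\lambda_1=\lambda(S)$. For a large enough $k=k(\zeta)$, Lemmas 3.1 and 3.2 with $\mathcal Y=\{[3]\}$ give an admissible $\lambda_0$ with the same statistic as $\lambda_1$.

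**General $\Gamma$.** Start with $\mathcal Z=2^{[t]}$ and repeat the following step while possible. Find a set $J$ of size at most two, covered by $\mathcal Z$, such that $\Gamma$ takes a single value $a$ on the members of $\mathcal Z$ containing $J$. Record the rule $(J,a)$ and delete those members.

Suppose first that $\mathcal Z$ becomes empty. The rules $(J_1,a_1),\dots,(J_L,a_L)$ then form a decision list for $\Gamma$. For integers $p_1,\dots,p_t\in[0,R]$, consider
$$\sum_{j=1}^L(2a_j-1)(R^2+1)^{L-j}\prod_{r\in J_j}p_r . \tag{4}$$
The first nonzero summand exceeds all later ones together in absolute value. So (4) is at least $1$ when $\Gamma(\{r:p_r>0\})=1$, and at most $-1$ otherwise. Taking $p_r$ to be the number of falsified literals of $\mathcal A_r$ shows that $\Gamma$ is quadratic.

Suppose instead that the process stops with $\mathcal Z\neq\emptyset$. Then the families $\mathcal Y_a=\{Y\in\mathcal Z:\Gamma(Y)=a\}$ are both nonempty, and they cover the same sets of size at most two. Discard the sides that they do not cover. The corresponding ANDs will be empty, and so always true. Let $S$ be a uniformly random covered set of size at most two. For large $k$, the two lemmas give admissible $\lambda_0,\lambda_1$ with common statistic $\psi(S)$, where $\lambda_a$ is supported on patterns in $\mathcal Y_a$.

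In this second case $\Gamma$ is not quadratic. Keep the first bit of each entry, and let $\mathcal A_r$ say that all the bits of side $r$ are zero. This $\Gamma$-formula equals $a$ under $\lambda_a$, yet every quadratic polynomial has the same mean under $\lambda_0$ and $\lambda_1$. Thus the process empties $\mathcal Z$ exactly when $\Gamma$ is quadratic.

## 4 Completeness

Suppose $\sigma$ satisfies every edge. Define
$$\mathcal A_r=\bigwedge\{\neg x_{i,u,z}:\ i\text{ in side }r,\ u\in U,\ z_{\sigma(u)}=1\}.$$
In an example generated at $v$, bit $\sigma(u_i)$ of $z_{e_i}(\omega_i)$ is one of the four bits of entry $i$ in column $\sigma(v)$. So $\mathcal A_r$ is true if side $r$ of that column is entirely $\mathbf0$, and false if that side contains a $\mathbf1$.

In the constructions for two and three terms, all terms are therefore false when $a=0$. When $a=1$, some side is inactive and its term is true. The first side is inactive with probability $1-\zeta$. This proves the YES cases of Theorems 1.2 and 1.3.

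In the general construction, the set of false terms is the pattern of column $\sigma(v)$. This pattern lies in $\mathcal Y_a$, so the $\Gamma$-formula outputs $a$.

## 5 Soundness Analysis

Let $\chi:\Omega\to\mathbb R^{15}$ list an orthonormal basis of the mean-zero functions in $L^2(\mu)$. Let $\Sigma_a$ be the covariance matrix of the vector obtained by applying $\chi$ to every entry of a column from $\lambda_a$.

In the *Gaussian experiment*, $a$ is a fair bit and we draw $m$ independent columns from $N(0,\Sigma_a)$. Position $i$ receives its row $G_i\in(\mathbb R^{15})^m$. Using private randomness, it outputs a vector $W_i$ from a finite subset of $\mathbb R^\ell$. The guess for $a$ is a function of the $\ell$ bits
$$\mathbb 1\Big\{\sum_{i\in\mathcal I}W_{i,p}\ge\theta_p\Big\},\qquad p\in[\ell].$$
Let $\mathrm{Gauss}(\ell)$ be the supremum of the success probability over $m$, the thresholds $\theta_p$, the output rules and the guessing function. Soundness follows from two lemmas, proved in the next two sections.

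**Lemma 5.1.** *For all admissible $\lambda_0,\lambda_1$, all $\ell$ and all $\eta>0$, there is $\xi>0$, independent of $M$ and $m$, with the following property. If $\mathcal L$ has value at most $\xi$, then every function of $\ell$ halfspaces has accuracy at most $\mathrm{Gauss}(\ell)+\eta$ on $\mathcal D$.*

**Lemma 5.2.** *In the Gaussian experiment for the two-term construction, the divergence of the law of the $\ell$ bits given $a=0$ from their law given $a=1$ is at most $4\delta^2\ell$.*

**Proof of Theorem 1.3 and Theorem 1.4(2).** In both constructions $\Sigma_0=\Sigma_1$, so $\mathrm{Gauss}(\ell)=1/2$. Apply Lemma 5.1 with $\eta=\nu$, and then Theorem 2.3. The weight $tk$ was fixed before $\ell$ and $\nu$. ∎

**Proof of Theorem 1.2.** Put $y=\sqrt\ell/s$. By (2), (3) and Lemma 5.2, there is $C'=C'(\zeta)$ such that
$$1-\mathrm{Gauss}(\ell)\ge\max\left\{\tfrac12-C'y,\ \tfrac14e^{-(C'y)^2}\right\}.$$
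For large enough $C$, the right side is strictly greater than $1-\Phi(Cy)$ for all $y>0$. When $y\le1/(4C')$, this follows from the concavity of $\Phi$ on $[0,\infty)$, once $\Phi(C/(4C'))>3/4$. For larger $y$ it follows from $1-\Phi(Cy)\le e^{-(Cy)^2/2}$. Apply Lemma 5.1 with $\eta$ smaller than the difference, and then Theorem 2.3. ∎

## 6 From Halfspaces to the Gaussian Experiment

This section proves Lemma 5.1. We begin with a consequence of admissibility.

Fix $a$ and a position $i$. A mean-zero function of entry $i$ loses no norm on conditioning on the other entries only if they determine it. Admissibility then forces it to be constant, and hence zero. By compactness, conditioning contracts mean-zero functions by a factor $\rho<1$, which we take to be common to all $a$ and $i$. This bound tensorizes over the $m$ columns (see [Mos10]). Thus, for any function $F$ of row $i$ and any function $H$ of the other rows,
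$$|\mathbb E[FH]|\le\|T_\rho F\|_2\,\|H\|_2 . \tag{5}$$

Fix a function of $\ell$ halfspaces, which we may write with weak inequalities and thresholds $\theta_1,\dots,\theta_\ell$. Let $c(i,u,z)\in\mathbb R^\ell$ list the coefficients of $x_{i,u,z}$. Condition on $v$, and put
$$W_i=c(i,u_i,z_{e_i}(\omega_i)).$$
Halfspace $p$ tests whether $\sum_iW_{i,p}\ge\theta_p$. The law of each individual $W_i$ does not depend on $a$.

**Rounding the coefficients.** Choose a $K$-grid for each $W_{i,p}$ and a representative point in each interval. Replace each $W_{i,p}$ by the representative of its interval.

**Claim 6.1.** *Under either label, rounding changes the output of some halfspace with probability at most $|\mathcal I|\,\ell K^{-\kappa/2}$, where $\kappa$ is given by Theorem 2.1.*

*Proof.* Fix $p$ and round one position at a time. At step $i$, the halfspace compares $W_{i,p}$ with a number $\Theta$ determined by the other rows and edges. Its output changes only if $W_{i,p}$ and $\Theta$ lie in a common grid interval $I$ that is not a single point. Put
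$$F_I=\Pr[W_{i,p}\in I\mid\omega_i],\qquad H_I=\Pr[\Theta\in I\mid(\omega_{i'})_{i'\ne i}].$$
The edges are independent of each other and of the table. By (5), Theorem 2.1 and Cauchy–Schwarz, the probability of a change is at most
$$\sum_I\mathbb E[F_IH_I]\le\Big(\sum_I(\mathbb EF_I)^{1+\kappa}\Big)^{1/2}\Big(\sum_I\mathbb EH_I\Big)^{1/2}\le K^{-\kappa/2}.$$
Here the sums run over intervals that are not single points, for which $\mathbb EF_I\le1/K$. A union bound finishes the proof. ∎

Fix $K$ so that the bound in the claim is at most $\eta/3$. The grids for position $i$ divide $\mathbb R^\ell$ into at most $(2K)^\ell$ boxes. For each such box $B$, let $F_{i,B}(\omega)=\Pr[W_i\in B\mid\omega_i=\omega]$. The vector $F_i=(F_{i,B})_B$ takes values in a probability simplex, and
$$\Pr[W_i\in B_i\text{ for all }i\mid a]=\mathbb E_{\lambda_a^{\otimes m}}\prod_iF_{i,B_i}(\omega_i). \tag{6}$$

**Passing to Gaussians.** Call $v$ *good* if $\mathrm{Inf}_j^{\le D}(F_{i,B})\le\tau$ for all $i,B,j$.

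**Claim 6.2.** *There are $D$ and $\tau$, independent of $\mathcal L$, such that the accuracy conditioned on any good $v$ is at most $\mathrm{Gauss}(\ell)+2\eta/3$.*

*Proof.* We alter the right side of (6) in three steps.

First, replace each $F_i$ by $T_{1-\gamma}F_i$, which is still simplex-valued. By (5), the total change is at most $|\mathcal I|\sup_{d\ge0}\rho^d(1-(1-\gamma)^d)$. This tends to zero with $\gamma$.

Second, let $Q_i$ be the part of $T_{1-\gamma}F_i$ of degree at most $D$, written as a polynomial in $\chi(\omega_{i,1}),\dots,\chi(\omega_{i,m})$. Let $\Pi$ be Euclidean projection onto the simplex. Since $\Pi$ is $1$-Lipschitz, replacing each $T_{1-\gamma}F_i$ by $\Pi\circ Q_i$ changes the expectation by at most $|\mathcal I|(1-\gamma)^D$.

Third, apply Theorem 2.2 with the Lipschitz function $(y_i)_i\mapsto\prod_i\Pi(y_i)_{B_i}$. For small $\tau$, the expectation is as close as we wish to $\mathbb E\prod_i\Pi(Q_i(G_i))_{B_i}$, where the Gaussian columns have covariance $\Sigma_a$.

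Now let position $i$ in the Gaussian experiment draw a box from the distribution $\Pi(Q_i(G_i))$ and output its representative. This rule does not depend on $a$. There are at most $(2K)^{\ell|\mathcal I|}$ tuples of boxes. So we can choose $\gamma$, then $D$, then $\tau$ so that, under either label, the law of the tuple is within statistical distance $\eta/3$ of (6). Together with Claim 6.1, this gives the bound. ∎

**Labeling the vertices.** It remains to show that $v$ is good with probability at least $1-\eta/3$. For any box $B$, let $E_{i,u,B}(z)=\mathbb 1\{c(i,u,z)\in B\}$, a function on the $\beta$-biased cube $\{0,1\}^M$. The grids above depend on $v$, so we define the list of $u$ using all boxes:
$$L_u=\{b\in[M]:\ \mathrm{Inf}_b^{\le4D}(E_{i,u,B})\ge\tau/8\text{ for some }i\text{ and some box }B\}.$$

These lists are bounded. Fix $i$ and $u$, and take a $K'$-grid for each coordinate of $c(i,u,z)$, where $K'=\lceil64\ell/\tau\rceil$. From each of the $\ell$ intervals defining $B$, remove the at most two grid intervals that it meets without containing. This changes $E_{i,u,B}$ by at most $\sqrt{2\ell/K'}\le\sqrt{\tau/32}$ in $L^2$. An influence of at least $\tau/8$ therefore remains at least $\tau/32$. At most $(2K')^{2\ell}$ boxes arise in this way, and each has at most $128D/\tau$ such labels. Hence
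$$|L_u|\le\Lambda:=|\mathcal I|\,(2K')^{2\ell}\cdot128D/\tau .$$

Suppose $v$ is not good, say $\mathrm{Inf}_j^{\le D}(F_{i,B})>\tau$. The function $F_{i,B}$ is the average of $E_{i,u,B}\circ z_e$ over the edges $e=(u,v)$ at $v$. By convexity, $\mathrm{Inf}_j^{\le D}(E_{i,u,B}\circ z_e)\ge\tau/2$ with probability at least $\tau/2$ over $e$.

Composition with $z_e$ takes the biased Fourier character of $J\subseteq[M]$ into the Efron–Stein component indexed by $\pi_e(J)$. Also $|J|\le4|\pi_e(J)|$. Therefore
$$\mathrm{Inf}_j^{\le D}(E_{i,u,B}\circ z_e)\le\sum_{b\in\pi_e^{-1}(j)}\mathrm{Inf}_b^{\le4D}(E_{i,u,B}),$$
and for each of these edges $L_u$ meets $\pi_e^{-1}(j)$.

Label $v$ by $j$, and label each $u$ by a random element of $L_u$ if there is one. This shows that the value of $\mathcal L$ is at least $\Pr[v\text{ is not good}]\cdot\tau/(2\Lambda)$. Taking $\xi=\eta\tau/(6\Lambda)$ proves Lemma 5.1. ∎

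## 7 Comparisons Reveal Little about Correlation

Let $\mathsf P_\delta$ be the law of two standard Gaussian vectors $g,h\in\mathbb R^m$ whose pairs $(g_j,h_j)$ are independent and jointly Gaussian with correlation $\delta$. A *rectangle* is a set $A\times B$ with $A,B\subseteq\mathbb R^m$ measurable.

**Lemma 7.1.** *Let $\mathcal R$ be a finite partition of $\mathbb R^m\times\mathbb R^m$ into rectangles, with entropy $H$ under $\mathsf P_0$. For $0\le\delta<1$,*
$$\sum_{R\in\mathcal R}\mathsf P_0(R)\log\frac{\mathsf P_0(R)}{\mathsf P_\delta(R)}\le\frac{\delta^2}{1-\delta^2}\,H .$$

*Proof.* Write $\bar A=\mathbb E[g\mid g\in A]$, and likewise $\bar B$. For a rectangle $R=A\times B$ of positive measure, Lemma A.1 gives
$$\log\frac{\mathsf P_0(R)}{\mathsf P_\delta(R)}\le\frac{\delta^2\log(1/\mathsf P_0(R))-\delta\langle\bar A,\bar B\rangle}{1-\delta^2}.$$
Average over $R$. The term linear in $\delta$ disappears, since $\sum_R\mathsf P_0(R)\langle\bar A,\bar B\rangle=\mathbb E_{\mathsf P_0}\langle g,h\rangle=0$. ∎

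**Lemma 7.2.** *Let $X(g)$ and $Y(h)$ take finitely many real values. For any product distribution there is a finite rectangle partition, of entropy at most $2\log4$, that determines whether $X\ge Y$.*

*Proof.* We use induction on the number of values of $X$. Let $y$ be a value of $X$ that is a median, and form the four rectangles
$$\{X\ge y,\,Y\le y\},\quad\{X\le y,\,Y>y\},\quad\{X<y,\,Y\le y\},\quad\{X>y,\,Y>y\}.$$
The first two determine the comparison. The last two have total probability at most $1/2$. On each of those, $X$ takes fewer values and the conditional distribution is a product, so we refine them inductively. The total entropy is at most $\log4+\frac12\cdot2\log4$. ∎

**Proof of Lemma 5.2.** Consider the $\chi$-values on side $r$ of a column from $\lambda_1=\lambda(S)$. Their conditional mean given $S$ is $(\mathbb 1\{r\in S\}-\zeta)\,d$ for a fixed vector $d\in\mathbb R^{15k}$. The two sides are conditionally independent. So the covariance within a side is $\zeta(1-\zeta)dd^\top+\Sigma'$ with $\Sigma'\succeq0$, and the covariance across the sides is $-\zeta^2dd^\top$.

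Under $\lambda(S')$ each side has this same law, and the sides are independent. By (3), $\Sigma_0$ is therefore obtained from $\Sigma_1$ by multiplying the cross covariance by $1-\delta$.

We can thus generate the two sides of Gaussian column $j$ as
$$\sqrt{\zeta(1-\zeta)}\,g'_j\,d+N_j\qquad\text{and}\qquad-\sqrt{\zeta(1-\zeta)}\,h'_j\,d+N_j' .$$
Here $N_j,N'_j\sim N(0,\Sigma')$ are independent, and $(g',h')\sim\mathsf P_{\rho_a}$ with
$$\rho_1=\frac{\zeta}{1-\zeta}\le\frac12,\qquad\rho_0=(1-\delta)\rho_1 .$$
Next write $g'=\sqrt{\rho_0}\,Z+\sqrt{1-\rho_0}\,g$ and $h'=\sqrt{\rho_0}\,Z+\sqrt{1-\rho_0}\,h$, where $Z$ is an independent standard Gaussian vector. Then $(g,h)\sim\mathsf P_0$ if $a=0$, and $(g,h)\sim\mathsf P_{\delta'}$ if $a=1$, where
$$\delta'=\frac{\rho_1-\rho_0}{1-\rho_0}\le\delta .$$

Condition on $Z$, on all $N_j,N'_j$, and on the private randomness of the positions. These are independent of $(a,g,h)$. The outputs of the first side are now functions of $g$, and those of the second side are functions of $h$. So each of the $\ell$ bits is a comparison as in Lemma 7.2.

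The common refinement of the $\ell$ resulting partitions is a rectangle partition that determines all the bits. Its entropy under $\mathsf P_0$ is at most $2\ell\log4\le3\ell$. By Lemma 7.1 and data processing, the conditional divergence is at most $3\ell\delta^2/(1-\delta^2)\le4\delta^2\ell$. Convexity of divergence removes the conditioning. ∎

## 8 The Algorithms

To each AND we attach an affine function with values in $\{0,\dots,2s\}$ on points of weight at most $s$, vanishing exactly where the AND is true. If the AND has at most $s$ positive literals, take the number of falsified literals. Otherwise the AND is false on all these points, and we take the constant $1$.

The semidefinite programs below have bounded solutions. They can be solved in polynomial time up to exponentially small additive error. Such an error affects only the constants, so we omit it.

**Proof of Theorem 1.1.** Find vector-valued affine maps $\mathbf p(x)$ and $\mathbf q(x)$ such that
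$$\begin{aligned}\langle\mathbf p(x),\mathbf q(x)\rangle&=0&&\text{on every 1-point},\\ \|\mathbf p(x)\|^2+\|\mathbf q(x)\|^2+2&\le6s\,\langle\mathbf p(x),\mathbf q(x)\rangle&&\text{on every 0-point}.\end{aligned}$$
These constraints are linear in the Gram matrix of the $2(n+1)$ coefficient vectors. The scalar functions attached to the two terms satisfy them, because $p^2+q^2+2\le6s\,pq$ whenever $1\le p,q\le2s$.

Add two new dimensions, and append $(1,0)$ to $\mathbf p$ and $(0,1)$ to $\mathbf q$. Both vectors now have norm at least $1$. The cosine of their angle is $0$ on $1$-points, and at least $1/(3s)$ on $0$-points.

For a standard Gaussian vector $g$, the conditions $\langle g,\mathbf p(x)\rangle\ge0$ and $\langle g,\mathbf q(x)\rangle\ge0$ define two halfspaces. If the cosine at $x$ is $y$, they agree at $x$ with probability $\frac12+\frac1\pi\arcsin y$. With $\gamma=1/(30s)$, this equals $\frac12$ on $1$-points and is at least $\frac12+3\gamma$ on $0$-points.

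Define a random *vote*. With probability $2\gamma$ it is the constant function $1$. Otherwise it is the XOR of the two halfspaces. It is correct on a $1$-point with probability $\frac12+\gamma$, and on a $0$-point with probability at least $(1-2\gamma)(\frac12+3\gamma)\ge\frac12+\gamma$.

Output the majority of $N$ independent votes, where $N$ is the largest odd integer not exceeding $\ell/2$. Standard binomial estimates show that the majority is correct on each point with probability $\frac12+\Omega(\gamma\sqrt N)$ if $\gamma\sqrt N\le1$, and at least $1-e^{-2\gamma^2N}$ otherwise. In both ranges this is at least $\Phi(c\sqrt\ell/s)$ for an absolute constant $c>0$. ∎

**Proof of Theorem 1.4(1).** Implicit constants here depend on $\Gamma$ and $s$. By Section 3.2 we have the polynomial (4), with $R=2s$. Using an extra variable $p_0=1$, write it as a quadratic form $\sum_{r,r'}q_{rr'}p_rp_{r'}$. Find vector-valued affine maps $\mathbf p_0,\dots,\mathbf p_t$ such that, on every example $(x,a)$,
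$$\|\mathbf p_r(x)\|\le2s\ \text{ for all }r,\qquad(2a-1)\sum_{r,r'}q_{rr'}\langle\mathbf p_r(x),\mathbf p_{r'}(x)\rangle\ge1 .$$
The target formula again supplies a feasible solution.

Evaluate the form at the projections $\langle g,\mathbf p_r(x)\rangle$, for a standard Gaussian $g$. This gives an unbiased estimate of the last sum, with variance $O(1)$. With probability at least $0.9$, the average of $O(1)$ independent estimates is within $1/2$ of its mean and all the projections involved are $O(1)$ in absolute value.

Each projection is affine in $x$. On a bounded range, $O(1)$ parallel halfspaces therefore determine it to any desired constant precision. So a random function of $O(1)$ halfspaces is correct on each example with probability at least $0.9$. Take the majority of $O(\log(2/\varepsilon))$ independent copies. ∎

## Appendix A. The Correlated Measure of a Rectangle

The following is a form of reverse hypercontractivity that keeps track of centroids. A related improvement for even functions is due to Nakamura and Tsuji [NT24]. Our proof uses coordinatewise transport, as in [Tal96]. It processes the two vectors in opposite orders, a device from information-theoretic tensorization arguments such as that of [HLPS19].

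**Lemma A.1.** *Let $A,B\subseteq\mathbb R^m$ have positive Gaussian measure and Gaussian centroids $\bar A,\bar B$. Put $L=\log(1/\mathsf P_0(A\times B))$. For $0\le\delta<1$,*
$$\log\frac1{\mathsf P_\delta(A\times B)}\le\frac{L-\delta\langle\bar A,\bar B\rangle}{1-\delta^2}.$$

*Proof.* Using successive conditional quantiles, define a map $X(g)$ that takes the standard Gaussian measure to its conditioning on $A$. The coordinate $X_j$ depends only on $g_1,\dots,g_j$ and is nondecreasing in $g_j$. Define $Y(h)$ for $B$ in the reverse order, so that $Y_j$ depends only on $h_j,\dots,h_m$ and is nondecreasing in $h_j$.

The conditional CDF of $X_j$, evaluated at $X_j$, equals $\Phi(g_j)$. This identity can be differentiated in $g_j$ almost everywhere, since $X_j$ is monotone and its conditional law has a density. Multiplying the results over $j$ gives
$$\prod_j\partial_jX_j(g)=\Pr[g\in A]\cdot e^{(\|X(g)\|^2-\|g\|^2)/2}\quad\text{almost everywhere}. \tag{7}$$
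The same holds for $Y$ and $B$.

Now let $(g,h)\sim\mathsf P_\delta$, and put $S=\frac12\mathbb E(\|X\|^2+\|Y\|^2)$. We first show that
$$\mathbb E\langle X,Y\rangle\ge\langle\bar A,\bar B\rangle+\delta(S-L). \tag{8}$$

Let $\phi_y$ be the standard bivariate Gaussian density with correlation $y$. The derivative in $y$ of the probability of the quadrant $(w,\infty)\times(w',\infty)$ is $\phi_y(w,w')$. For nondecreasing square-integrable $f_1,f_2$, Hoeffding's covariance identity therefore gives
$$\begin{aligned}\mathrm{Cov}(f_1(g_j),f_2(h_j))&=\int_0^\delta\!\!\iint\phi_y(w,w')\,df_1(w)\,df_2(w')\,dy\\&\ge\int_0^\delta\mathbb E_{\mathsf P_y}[f_1'(g_j)f_2'(h_j)]\,dy .\end{aligned}$$
The inequality discards the singular parts of $df_1$ and $df_2$, which are nonnegative.

Apply this to $X_j$ and $Y_j$ after conditioning on $g_{<j}$ and $h_{>j}$. These two vectors are independent of each other and of $(g_j,h_j)$, whatever the correlation. So the product of the two conditional means has expectation $\bar A_j\bar B_j$. Summing over $j$,
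$$\mathbb E\langle X,Y\rangle-\langle\bar A,\bar B\rangle\ge\int_0^\delta\mathbb E_{\mathsf P_y}\sum_j\partial_jX_j\,\partial_jY_j\;dy .$$
By the inequality $w\ge1+\log w$ and (7), the integrand is at least
$$m+\mathbb E\log\prod_j\partial_jX_j+\mathbb E\log\prod_j\partial_jY_j=S-L .$$
This proves (8).

Let $\mathsf Q$ be the law of $(X,Y)$, and let $\mathsf Q_0$ be $\mathsf P_0$ conditioned on $A\times B$. They are the images of $\mathsf P_\delta$ and $\mathsf P_0$ under the same map. Hence
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf Q_0)\le\mathrm{KL}(\mathsf P_\delta\,\|\,\mathsf P_0)=-\tfrac m2\log(1-\delta^2).$$
We also have $\log(d\mathsf Q_0/d\mathsf P_0)=L$ on $A\times B$, and
$$\log\frac{d\mathsf P_\delta}{d\mathsf P_0}(X,Y)=-\frac m2\log(1-\delta^2)+\frac{\delta\langle X,Y\rangle-\frac{\delta^2}2(\|X\|^2+\|Y\|^2)}{1-\delta^2}.$$
Since $\mathsf Q(A\times B)=1$, these three relations give
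$$\log\frac1{\mathsf P_\delta(A\times B)}\le\mathrm{KL}(\mathsf Q\,\|\,\mathsf P_\delta)\le L+\frac{\delta^2S-\delta\,\mathbb E\langle X,Y\rangle}{1-\delta^2}.$$
Substituting (8) proves the lemma. ∎
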